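\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{The Dimension of Approximate Mean Field Models for Noise-Free Heterogeneous Integrate-and-Fire Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous populations of quadratic integrate-and-fire neurons can be reduced to a few differential equations. We determine which other one-dimensional integrate-and-fire neurons admit even an approximate reduction. We consider noise-free neurons whose bias currents have an arbitrary density with some mass above rheobase. They start in the asynchronous state and receive a prescribed common current. A model is any system whose state depends continuously on this current, and its error is the worst-case error in the filtered firing rate over weak, slowly varying currents on $[0,H]$. For quadratic neurons with infinite reset and threshold, and for one trigonometric family, any given accuracy is attained, for sufficiently weak currents, with a dimension independent of $H$. For every other neuron, including the leaky and exponential models, the dimension needed for a fixed small error is proportional to $H$. Thus no choice of heterogeneity density and no finite number of variables brings the all-time error below a positive constant. With high probability, a random sample of $N$ such neurons cannot be reduced by more than a constant factor over times of order $N$.
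\end{abstract}

\section*{\textbf{Introduction}}

A neural mass model replaces a population of neurons by a small dynamical system that converts the current arriving at the population into its firing rate. Such systems have been postulated \cite{wc} or obtained by truncating a population density equation \cite{soa}. For quadratic integrate-and-fire (QIF) neurons with Lorentzian bias currents, the Ott--Antonsen ansatz \cite{oa} gives an exact model with two variables \cite{luke,mpr}. Other densities of currents can be treated by rational approximation \cite{klinshov,gast}.

Recently, Nicola and Campbell \cite{nc} used solutions of the transport equation to build an approximate mean field system for identical integrate-and-fire neurons of any type, driven by slow currents. They point out that the exact models are tied to the QIF neuron and that their own approximation deteriorates with time. They also suggest that an extension to heterogeneous neurons would rest on a well chosen density for the heterogeneity. This raises a basic question. Is there a density for which leaky integrate-and-fire (LIF) neurons, say, have finite-dimensional models that remain accurate for all time? If not, how many variables are needed up to a given time?

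The fate of the reductions under general phase response curves is listed as a challenge in \cite{bick}. The obstructions we know of concern particular closures, such as truncated circular cumulants \cite{goldobin} or invariant families of densities \cite{berry}. Two other works are closer to ours. Glutsyuk and Rybnikov \cite{gr} proved that, among analytic forced circle flows, only those with a single harmonic have quantized phase locking for all forcings. Ott, Platig, Antonsen and Girvan \cite{echo} showed by a formal expansion that two pulses produce a delayed echo in heterogeneous oscillators when the phase response contains two suitable harmonics. They noted that an echo cannot occur on the Ott--Antonsen manifold. None of these results bounds the error of a general model.

Here, we prove that the required dimension is either bounded or proportional to the time horizon, and we list all neurons for which it is bounded. The lower bound uses the echo mechanism of \cite{echo}. A long train of weak pulses stores a vector in the population, and a time-compressed replay of the train recalls it. The main difficulty is to store a number of coordinates proportional to the horizon while keeping the echo of fixed size and the nonlinear terms under control. We do this by combining the Borsuk--Ulam approach to nonlinear approximation \cite{dhm}, a count of tight constraints as in discrepancy theory \cite{bf}, and a second order estimate of rough path type \cite{lyons,davie}.

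\section*{\textbf{Results}}

\subsection*{\textbf{Background}}

We consider neurons obeying
\begin{equation}\label{model}
\frac{dv}{dt}=F(v)+\eta+c(t),\qquad v(t^-)=v_{thr}\ \rightarrow\ v(t^+)=v_{reset}.
\end{equation}
Here $F$ is locally Lipschitz on $\R$ and $-\infty\le v_{reset}<v_{thr}\le\infty$. Near an infinite endpoint we assume that $F\to\infty$ and that $1/F$ is integrable. We shift the bias $\eta$ so that the minimum of $F$ on $[v_{reset},v_{thr}]$ is $0$. The bias has a probability density $g$ on $\R$, and we assume only that $\int_0^\infty g>0$.

The input $c(t)$ is the whole time-dependent part of the common current. In a recurrent network it includes the synaptic feedback, and a neural mass model is closed by substituting its own output for that feedback. We study the model before this closure, so $c$ is prescribed. For $0<\delta\le1$, we call a $C^1$ input \emph{$\delta$-admissible} if $|c|+|dc/dt|\le\delta$.

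For $\eta>0$ the unforced period, rate and angular frequency are
\[
T(\eta)=\int_{v_{reset}}^{v_{thr}}\frac{dv}{F(v)+\eta},\qquad \Omega=1/T,\qquad \omega=2\pi\Omega .
\]
The function $\omega$ is smooth, with $\omega'>0$. These neurons start in the asynchronous density $\Omega/(F(v)+\eta)$. For $\eta\le0$ we set $\Omega=0$ and start the neuron below a point of $[v_{reset},v_{thr}]$ where $F=0$, for instance at rest in the LIF and QIF cases.

Let $\cN(t)$ count the spikes of one neuron in $[0,t]$. Its filtered rate fluctuation, with synaptic time constant $\tau_s>0$, and the population average are
\begin{equation}\label{output}
\Sigma(t)=\frac1{\tau_s}\int_0^te^{-(t-t')/\tau_s}\big(d\cN(t')-\Omega\,dt'\big),\qquad s(t)=\E\,\Sigma(t).
\end{equation}
The expectation is over the bias and the initial voltage. We write $s_N$ for the average of $\Sigma$ over $N$ independently drawn neurons.

A \emph{model of dimension $d$} assigns to every admissible input a state $\xi(t)\in\R^d$ and a prediction $s_{mod}(t)$ for $0\le t\le H$. Both depend only on the input up to time $t$, and:
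\begin{enumerate}
\item[(M1)] for each $t$, the state $\xi(t)$ is continuous in the input, for the supremum norm;
\item[(M2)] two inputs that give the same $\xi(t)$ and agree on $[t,t']$ give the same $s_{mod}(t')$.
\end{enumerate}
This includes every system $\dot\xi=G(\xi,c,t)$ with locally Lipschitz $G$ and global solutions, together with any readout. The model may be designed with knowledge of $F$, $g$, $\delta$ and $H$. Let $D(H,\eps,\delta)$ be the least dimension of a model with $|s_{mod}-s|\le\eps$ on $[0,H]$ for all $\delta$-admissible inputs.

We say that the neuron is of \emph{Riccati type} in the following two cases:
\begin{align}
F(v)&=A(v-v_0)^2, && A>0,\quad v_{thr}=-v_{reset}=\infty,\label{ric1}\\
F(v)&=A\Big(1-\cos\frac{2\pi q(v-v_0)}{L}\Big), && A\ge0,\quad q\in\mathbb N,\quad L=v_{thr}-v_{reset}<\infty,\label{ric2}
\end{align}
where the formulas hold between reset and threshold. The second family contains the perfect integrator. The leaky, exponential and quartic neurons are not of Riccati type, and neither is a QIF neuron with a finite reset or threshold.

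\begin{theorem}\label{thm1}
Let $F$ and $g$ be as above.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there are $\delta_0,C>0$ such that $D(H,\eps,\delta)\le CH$ for all $H\ge1$ and $\delta\le\delta_0$. For a neuron of Riccati type this improves to $D(H,\eps,\delta)\le C$.
\item[(ii)] If the neuron is not of Riccati type, there are $\eps_0,\kappa>0$, depending only on the neuron, $g$ and $\tau_s$, such that for every $\delta$
\[
D(H,\eps_0,\delta)\ge\kappa H\qquad\text{for all }H\ge H_0(\delta).
\]
\end{enumerate}
\end{theorem}

In particular, in case (ii) every finite-dimensional model eventually makes an error larger than $\eps_0$ on some admissible input. The constant $\eps_0$ depends neither on the dimension nor on how weak and slow the inputs are.

\begin{theorem}\label{thm2}
Draw $N$ neurons independently from the population. The following hold with probability tending to one as $N\to\infty$.
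\begin{enumerate}
\item[(i)] For a neuron of Riccati type and any $\eps>0$, there are $a,\delta>0$ and a model, all independent of $N$, that predicts $s_N$ within $\eps$ on $[0,aN]$ for all $\delta$-admissible inputs.
\item[(ii)] For any other neuron there is $a>0$ such that, for each fixed $\delta$, every model that predicts $s_N$ within $\eps_0/2$ on $[0,aN]$ for all $\delta$-admissible inputs has dimension at least $\kappa aN$. The model may depend on the sample.
\end{enumerate}
\end{theorem}

Before proving these theorems, we recall the phase transformation \cite{avv,nc}. For $\eta>0$ let $x=\int_{v_{reset}}^v dv'/(F(v')+\eta)$, and add $T$ to $x$ for every spike already fired. Then
\begin{equation}\label{phase}
\frac{dx}{dt}=1+Z(x)c(t),\qquad Z(x)=\frac1{F(v)+\eta}=\sum_m Z_me^{im\omega x},\qquad 0\le Z\le\frac1\eta .
\end{equation}
This description holds while $|c|<\eta$. We work with the phase lag $\theta=\omega(t-x)$. It is initially uniform modulo $2\pi$ and is constant when $c=0$. The neuron fires when $\omega t=\theta$ modulo $2\pi$.

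There is a constant $C_*$ such that $|\Sigma|\le C_*$ for all neurons and all admissible inputs. Indeed, for $\eta\le2$ the interspike intervals are at least $T(3)$. For $\eta\ge2$ we have $\cN=\lfloor x/T\rfloor$, and the derivative of $x/T-\Omega t$ has modulus at most $\Omega/\eta$, which is nonincreasing in $\eta$. Also, a neuron with $\eta<-\delta$ never fires. Since $g$ is a density, for each $\eps$ we can choose a compact interval $B'\subset(0,\infty)$ and $0<\delta_0<\min(1,\min B')$ with
\begin{equation}\label{trunc}
C_*\int_{[-\delta_0,\infty)\setminus B'}g\,d\eta\le\frac{\eps}{16}.
\end{equation}
For $\delta\le\delta_0$, the neurons outside $B'$ then contribute at most $\eps/16$ to $s$.

Below, $\langle\cdot\rangle$ is the average over $\theta$, and $\hat f(\lambda)=\int f(t)e^{-i\lambda t}dt$. We fix a smooth real $f_0$ supported in $(-\frac12,\frac12)$ with $\hat f_0>0$. The square of the self-convolution of a narrow even bump is an example.

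\subsection*{\textbf{Phase Shifts Caused by a Single Pulse}}

\begin{lemma}\label{pulse}
Let $f$ be smooth with compact support. For small $a$, the input $af(t-t_0)$ changes the phase lag by
\[
\theta\mapsto\theta+aX(\theta-\omega t_0)+a^2Y(\theta-\omega t_0)+O(|a|^3),
\]
and the exact increment depends on $\theta$ and $t_0$ only through $\theta-\omega t_0$ modulo $2\pi$. The functions $X$ and $Y$ are smooth and $2\pi$-periodic, and $X$ has Fourier coefficients
\begin{equation}\label{Xm}
X_m=-\omega\,\overline{Z_m}\,\hat f(m\omega).
\end{equation}
The remainder estimate and the bounds on each derivative of $X$ and $Y$ are uniform for $\eta$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Regard $y=t-t_0-x$ as a function of $x$. By \eqref{phase},
\[
\frac{dy}{dx}=\frac1{1+aZ(x)f(x+y)}-1 .
\]
The right side is bounded and measurable in $x$ and smooth in $(y,a)$, so a jump of $Z$ at the reset causes no difficulty. It is invariant under $(x,y)\mapsto(x-T,y+T)$. Along a solution it vanishes outside an interval of bounded length. Taylor expansion in $a$ gives
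\begin{align*}
X(\omega y)&=-\omega\int Z(x)f(x+y)\,dx,\\
Y(\omega y)&=\omega\int Z(x)^2f(x+y)^2dx+\omega\iint_{x'<x}Z(x)Z(x')f'(x+y)f(x'+y)\,dx'dx .
\end{align*}
All derivatives in $y$ fall on $f$, and the first formula gives \eqref{Xm}.
\end{proof}

The exceptional neurons enter only through the next lemma, which is proved in the Materials and Methods.

\begin{lemma}\label{harm}
Suppose the neuron is not of Riccati type. Then for each $\eta>0$ there are integers $0<j<k$ with $Z_jZ_k\ne0$. The least period $T_*(\eta)$ of $Z$ is strictly decreasing in $\eta$.
\end{lemma}

\subsection*{\textbf{Two Pulse Trains that a Model Cannot Distinguish}}

Let $n\ge2$ be a power of two. The \emph{blocks of level $l$} are the $2^l$ consecutive intervals of length $n2^{-l}$ that partition $\{1,\dots,n\}$, for $0\le l\le\log_2n$. For $\sigma\in\R^n$, a block $J$ and $0<r\le1$, set
\[
S_J(\lambda)=\sum_{p\in J}\sigma_pe^{-ip\lambda},\qquad r_l=r\,2^{-2l/5}.
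\]
We call $\sigma$ \emph{$r$-flat} if $\sup_\lambda|S_J(\lambda)|\le r_l$ for every $l$ and every block $J$ of level $l$. In particular $|\sigma_p|\le rn^{-2/5}$. Lemma \ref{top} uses that the exponent $2/5$ is below $1/2$, and Lemma \ref{train} uses that it is above $1/3$.

\begin{lemma}\label{top}
Let $E$ be a continuous map from the $r$-flat vectors to $\R^d$, with $d\le n/2$. There is an $r$-flat $\sigma$ with
\[
E(\sigma)=E(-\sigma),\qquad |\sigma|^2=\sum_p\sigma_p^2\ge2^{-11}r^2 .
\]
\end{lemma}

\begin{proof}
For each block $J$ of level $l$, impose the constraints
\[
|\mathrm{Re}\,S_J(\lambda)|\le r_l/4,\qquad|\mathrm{Im}\,S_J(\lambda)|\le r_l/4
\]
at the $8|J|$ multiples of $2\pi/(8|J|)$ in $[0,2\pi)$. They define a bounded, centrally symmetric polytope with $0$ in its interior. On this polytope, Bernstein's inequality gives $\sup|S_J|\le\sqrt2\,r_l/4+(\pi/8)\sup|S_J|$. Hence all its points are $r$-flat.

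Let $\mathcal K$ be the union of the faces of dimension at most $d$. It is the $d$-skeleton of a cell decomposition of $S^{n-1}$, so it is $(d-1)$-connected. An odd map $S^{m-1}\to\mathcal K$ with $m\le d$ therefore extends over a hemisphere of $S^m$, and then to $S^m$ by oddness. By induction there is a continuous odd map $S^d\to\mathcal K$; see also \cite[Section 5.3]{mat}. By the Borsuk--Ulam theorem, its composition with $E$ identifies two antipodal points. So $E(\sigma)=E(-\sigma)$ for some $\sigma\in\mathcal K$.

At least $n-d\ge n/2$ constraints hold with equality at $\sigma$. By the discrete Parseval identity, the sum of $|S_J(\lambda)|^2$ over all blocks of level $l$ and their grid points is $8n2^{-l}|\sigma|^2$. Each tight constraint contributes $r_l^2/16$ to this sum. Therefore
\[
\frac n2\le\sum_{l\ge0}128\,n\,2^{-l/5}\frac{|\sigma|^2}{r^2}\le1024\,n\,\frac{|\sigma|^2}{r^2}.\qedhere
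\]
\end{proof}

The sum $\sum_p|\sigma_p|$ for such a vector diverges with $n$, so Gronwall's inequality does not control the corresponding pulse train. The next lemma, proved in the Materials and Methods, gives an expansion that is uniform in $n$. From now on $f=f_0'$, so that $X_0=0$.

\begin{lemma}\label{train}
Fix a compact interval $B\subset(0,\infty)$ and $h\ge1$. Let $\sigma$ be $r$-flat, with $r$ small, and let $t_p=t_0+hp$. For $\eta\in B$, the input $\sum_p\sigma_pf(t-t_p)$ changes the phase lag by
\[
\theta\mapsto\theta+\bX(\theta)+\bY(\theta)+R(\theta),\qquad\bX(\theta)=\sum_p\sigma_pX(\theta-\omega t_p).
\]
There is a function $\beta(\eta)\ge0$ with $\|\beta\|_{L^2(B)}\le Cr^2$ such that
\[
\|\bX\|_{C^2}\le Cr,\qquad\|\bY\|_{C^1}\le\beta,\qquad|R|\le Ce^{\beta}(r^3+r\beta+\beta^2).
\]
Both $\bY$ and $\beta$ are even in $\sigma$. The constant $C$ does not depend on $n$, $r$, $\sigma$ or $t_0$.
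\end{lemma}

\subsection*{\textbf{Recalling a Train by Compressed Replay}}

Until the end of the proof of Theorem \ref{thm1}(ii), the neuron is not of Riccati type. It is convenient to put the origin of time at the echo, so that the population starts at a large negative time.

A \emph{phase law} is a measure $\mu$ in the variables $(\eta,\theta)\in(0,\infty)\times\R/2\pi\mathbb Z$ whose first marginal is $g\,d\eta$. Phase laws form a weakly compact set. Call $\varphi(\eta,\theta)$ an \emph{observable} if it is bounded, measurable in $\eta$ and continuous in $\theta$. Then $\int\varphi\,d\mu$ is weakly continuous in $\mu$, because $\varphi$ is a limit of bounded continuous functions in the norm $\int g\sup_\theta|\cdot|\,d\eta$.

Consider the two inputs
\begin{equation}\label{replay}
c^\pm(t)=\pm\sum_{p=1}^n\sigma_pf\big(t-kh(p-Mn)\big)+\sum_{p=1}^n\sigma_pf\big(t-jh(p-Mn)\big).
\end{equation}
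If $j<k$, $h\ge1$ and $M\ge2k$, the first train ends before the second begins. Let $\mu^\pm$ be the phase laws after the second train. For $\eta\le\sup|c^\pm|$ we define their conditional laws to be uniform; this convention will play no role.

\begin{lemma}\label{echo}
There are integers $0<j<k$ and $M\ge2k$, numbers $h\ge1$ and $r,\gamma>0$, and an observable $\varphi$ such that
\begin{equation}\label{gap}
\Big|\int\varphi\,d\mu^+-\int\varphi\,d\mu^-\Big|\ge\gamma
\end{equation}
for all large $n$ and all $r$-flat $\sigma$ with $|\sigma|^2\ge2^{-11}r^2$.
\end{lemma}

\begin{proof}
\emph{Choice of the observable.} Each $Z_m$ is continuous in $\eta$. Apply Lemma \ref{harm} at a positive point of the support of $g$. By \eqref{Xm}, we obtain $j<k$ and a compact interval $B\subset(0,\infty)$ with $\int_Bg>0$ on which $X_jX_k\ne0$. Choose $g_0>0$ so that $\{\eta\in B:g\ge g_0\}$ has positive measure. By the Lebesgue density theorem there is an interval $W$ such that
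\[
B_1=\{\eta\in B:\ g(\eta)\ge g_0,\ \omega(\eta)\in W\}\quad\text{satisfies}\quad|W\setminus\omega(B_1)|\le2^{-12}|W|,
\]
and so short that $h=2\pi/(jk|W|)\ge1$. Put $\ell=k-j$ and
\[
\varphi=\chi(\eta)e^{-i\ell\theta},\qquad\chi=\frac{\omega'\,\mathbf 1_{B_1}}{2\ell j\,|W|\,g\,X_k\overline{X_j}} .
\]

\emph{Expansion.} Apply Lemma \ref{train} to both trains, with spacings $kh$ and $jh$, and mark the second train by a tilde. Let $\beta$ now be the sum of the two functions supplied by that lemma, and put $\varrho=r^3+r\beta+\beta^2$. Then $\int_B\varrho\,d\eta\le Cr^3$. Where $\beta\le1$, the final phase lag is
\[
\theta^\pm=\theta\pm\bX+\tilde\bX+\bY+\tilde\bY\pm\bX\tilde\bX'+O(\varrho),
\]
with all functions evaluated at the initial lag $\theta$. With primes denoting derivatives in $\theta$, Taylor's formula gives
\[
\varphi(\theta^+)-\varphi(\theta^-)=2\varphi'\bX+2\bX\,(\varphi'\tilde\bX)'+O(\varrho).
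\]
This also holds where $\beta>1$, since there $\varrho>1$ and the other terms are bounded.

Let $U(\lambda)=\sum_p\sigma_pe^{i\lambda h(Mn-p)}$, so that $|U|\le r$. The Fourier coefficients of $\bX$ and $\tilde\bX$ are $X_mU(mk\omega)$ and $X_mU(mj\omega)$. Averaging over the uniform initial lag and integrating by parts, we find
\begin{equation}\label{sum}
\begin{split}
\langle\varphi(\theta^+)-\varphi(\theta^-)\rangle={}&-2i\ell\chi X_\ell\,U(\ell k\omega)\\
&+2\ell\chi\sum_m mX_{m+\ell}\overline{X_m}\;U\big((m+\ell)j\omega\big)\overline{U(mk\omega)}+O(\varrho).
\end{split}
\end{equation}
We integrate this against $g\,d\eta$.

\emph{The resonant term.} The interval $W$ is one period of $U(jk\,\cdot)$. By Parseval's identity, the term $m=j$ contributes
\[
\frac1{|W|}\int_{\omega(B_1)}|U(jk\omega)|^2d\omega\ \ge\ |\sigma|^2-2^{-12}r^2\ \ge\ 2^{-12}r^2 .
\]

\emph{The other terms.} The remainder contributes at most $Cr^3$, with $C$ independent of $M$ and $n$. Fix $r$ so that this is at most $2^{-14}r^2$. The $X_m$ decay rapidly, uniformly on $B$, so we can fix $m_0\ge j$ such that the terms with $|m|>m_0$ contribute at most $2^{-14}r^2$. Then set $M=k(2m_0+k)+1$.

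For $|m|\le m_0$ and $m\ne j$, the product of the two factors $U$ in \eqref{sum} is a trigonometric polynomial in $h\omega$, bounded by $1$. Its frequencies are
\[
\ell(j-m)Mn-(m+\ell)jp+mkp',\qquad1\le p,p'\le n,
\]
and they all have modulus at least $n$. The same is true of the frequencies of $U(\ell k\omega)$. These finitely many polynomials are integrated against fixed bounded functions on $W$. By Parseval's identity the integrals tend to zero as $n\to\infty$, uniformly in $\sigma$. Hence \eqref{gap} holds with $\gamma=2^{-14}r^2$.
\end{proof}

\subsection*{\textbf{Recovering the Phase Law from the Flux}}

For identical neurons, the unforced flux determines the density \cite{nc}. With heterogeneity this can fail, because harmonic $m$ at frequency $\omega$ can cancel the first harmonic at frequency $m\omega$. We separate the harmonics with a further weak input.

For $b>0$, let $X^b$ and $Y^b$ be the functions of Lemma \ref{pulse} for the pulse $f_b(t)=f_0(t)-f_0(t-b)$, and set
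\[
\zeta_m(\eta,b)=\tfrac12m^2\langle(X^b)^2\rangle-im\langle Y^b\rangle .
\]
This is continuous in $b$. By \eqref{Xm} and $\hat f_0>0$, for $m\ne0$ we have $\mathrm{Re}\,\zeta_m\ge0$, with equality exactly when $b$ is a period of $Z$.

Let $\phi$ be real, smooth and compactly supported, with $\int\phi=0$ and $\|\phi-\tau_s\phi'\|_{L^1}=1$. By \eqref{output}, $\int\Sigma\,(\phi-\tau_s\phi')\,dt$ is the sum of $\phi$ over the spike times of the neuron. If $c=0$ throughout an interval containing the support of $\phi$, Poisson summation shows that this sum is
\begin{equation}\label{poisson}
\Omega\sum_m\hat\phi(m\omega)e^{im\theta}.
\end{equation}
For a phase law $\mu$, let $\mu_m(\eta)$ be the conditional mean of $e^{im\theta}$. For $u\ge0$ define
\[
\Lambda_{b,u,\phi}(\mu)=\int_0^\infty g\,\Omega\sum_m\hat\phi(m\omega)\,e^{-u\zeta_m(\eta,b)}\mu_m(\eta)\,d\eta .
\]
This is the integral of an observable bounded by $C_*$, namely \eqref{poisson} averaged over a Gaussian shift of $\theta$.

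\begin{lemma}\label{observe}
The functionals $\Lambda_{b,u,\phi}$ separate phase laws.
\end{lemma}

\begin{proof}
Suppose they all agree on $\mu$ and $\tilde\mu$. For $\lambda>0$ and $m\ge1$, let $\eta_m=\omega^{-1}(\lambda/m)$ and
\[
G_m(\lambda)=\frac{g\,\Omega\,(\mu_m-\tilde\mu_m)}{m\,\omega'}\bigg|_{\eta=\eta_m},
\]
with $G_m=0$ if $\eta_m$ does not exist. A neuron has at most $\lambda_0/\omega$ positive harmonics below $\lambda_0$, so $\int_0^{\lambda_0}\sum_m|G_m|\,d\lambda\le\lambda_0/\pi$. We may therefore change variables term by term:
\[
0=2\,\mathrm{Re}\int_0^\infty\hat\phi(\lambda)\sum_{m\ge1}G_m(\lambda)e^{-u\zeta_m(\eta_m,b)}\,d\lambda .
\]
Extend the sum to $\lambda<0$ by conjugate symmetry. It is then a tempered function that annihilates the transforms of all test functions of mean zero. It is thus a multiple of the Dirac mass at $0$, and so it vanishes almost everywhere. Consequently, for almost every $\lambda$, we have $\sum_m|G_m(\lambda)|<\infty$ and
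\begin{equation}\label{vanish}
\sum_{m\ge1}G_m(\lambda)e^{-u\zeta_m(\eta_m,b)}=0
\end{equation}
for all rational $u$ and $b$. By dominated convergence this holds for all $u\ge0$ and $b>0$.

Fix such a $\lambda$, and suppose $m_1$ is the least index with $G_{m_1}(\lambda)\ne0$. Take $b=T_*(\eta_{m_1})$. The term $m_1$ in \eqref{vanish} then has constant modulus. For $m>m_1$, Lemma \ref{harm} gives $T_*(\eta_m)>b$, so $\mathrm{Re}\,\zeta_m>0$. Letting $u\to\infty$ yields a contradiction. Hence all $G_m$ vanish almost everywhere, and $\mu=\tilde\mu$.
\end{proof}

\subsection*{\textbf{The Lower Bound on the Dimension}}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
Fix the data of Lemma \ref{echo}. The pairs of phase laws satisfying \eqref{gap} form a compact set. By Lemma \ref{observe}, there are $\eps_0>0$ and finitely many triples $(b,u,\phi)$ such that every such pair is separated by at least $4\eps_0$ by one of the corresponding functionals. Set $\kappa=1/(8khM)$. Neither constant involves $\delta$. Choose $B'$ and $\delta_0$ as in \eqref{trunc} with $\eps=\eps_0$. Since $D$ is nondecreasing in $\delta$, we may assume $\delta\le\delta_0$.

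We first realize each functional by a random probe
\[
\sqrt{u/Q}\,\sum_{p=1}^Qf_b(t-t_p).
\]
The times $t_p$ are independent and uniform on $Q$ windows of length $\Theta$. The windows are placed so that the pulses are disjoint and precede the support of $\phi$. For large $Q$ the probe is $\delta$-admissible. For $\eta\in B'$, the joint law of the angles $\omega t_p$ is within $CQ/\Theta$ of uniform in total variation. If it were exactly uniform, then by Lemma \ref{pulse} the increments of $\theta$ would be independent of each other and of the initial lag. Since $\langle X^b\rangle=0$, the mean of $e^{im\theta}$ would be multiplied by
\[
\big(1-u\zeta_m/Q+O(Q^{-3/2})\big)^Q\longrightarrow e^{-u\zeta_m}.
\]
For each $m$ the convergence is uniform on $B'$, and the series \eqref{poisson} converges absolutely and uniformly there. Take $Q$ large, then $\Theta$ large, and use \eqref{trunc}. Whatever the phase law $\mu$ before the probe, we obtain
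\begin{equation}\label{probe}
\Big|\E_{probe}\int s\,(\phi-\tau_s\phi')\,dt-\Lambda_{b,u,\phi}(\mu)\Big|\le\eps_0/4 .
\end{equation}
All the probes and test functions lie in a bounded time interval that does not depend on $n$.

Now let $H$ be large, and let $n$ be the largest power of two with $khMn\le H/2$, so that $n/2>\kappa H$. Put the origin used in \eqref{replay} at time $3H/4$. The two trains, the probe and the support of $\phi$ then occur in this order inside $[0,H]$. The trains are $\delta$-admissible because $|\sigma_p|\le rn^{-2/5}$.

Suppose a model has dimension $d\le n/2$. Let $E(\sigma)$ be its state at a fixed time between the two trains, when the first train has amplitudes $\sigma$. By (M1) and Lemma \ref{top}, there is an $r$-flat $\sigma$ with $E(\sigma)=E(-\sigma)$ and $|\sigma|^2\ge2^{-11}r^2$. By Lemma \ref{echo}, the inputs $c^\pm$ leave phase laws satisfying \eqref{gap}. By \eqref{probe}, some realization of one of the probes, appended to both inputs, gives responses $s^\pm$ with
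\[
\Big|\int(s^+-s^-)(\phi-\tau_s\phi')\,dt\Big|>2\eps_0 .
\]
Thus $|s^+(t)-s^-(t)|>2\eps_0$ at some $t$ in the support of $\phi$. By (M2) the model makes the same prediction at $t$ for both inputs, so its error exceeds $\eps_0$ for one of them.
\end{proof}

\subsection*{\textbf{Finite Populations of Neurons}}

We next show that direct simulation attains the lower bound up to a constant factor.

\begin{lemma}\label{sample}
Given $\eps$, choose $B'$ and $\delta_0$ as in \eqref{trunc}. There is $a>0$ such that, with probability tending to one, $|s_N-s|\le\eps$ on $[0,aN]$ simultaneously for all $\delta_0$-admissible inputs. The same holds if the terms with $\eta\notin B'$ are deleted from $s_N$.
\end{lemma}

\begin{proof}
By \eqref{trunc} and the law of large numbers, it suffices to treat the neurons in $B'$ with tolerance $\eps/2$. Let $H=aN\ge1$, and write $\cN(t;v,\eta)$ for the spike count from initial voltage $v$. As $\eta>\delta_0$, the voltage always increases between spikes. By comparison, $\cN$ is nondecreasing in $v$ and in $\eta$, and $\cN(t;v_{thr},\eta)=\cN(t;v_{reset},\eta)+1$ for $t\ge0$. With $\cN=0$ at negative times,
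\begin{equation}\label{incr}
\Sigma(t)=\tau_s^{-2}\int_0^\infty e^{-u/\tau_s}\big[\cN(t)-\cN(t-u)\big]du-\Omega\,(1-e^{-t/\tau_s}).
\end{equation}

The asynchronous densities for $\eta\in B'$ have bounded ratios. We can therefore divide the voltage range into $K$ intervals, each of probability at most $C/K$ for every $\eta\in B'$. For $v$ in the interval $[v^-,v^+]$, the increment in \eqref{incr} lies between the two functions
\[
\cN(t;v^\mp,\eta)-\cN(t-u;v^\pm,\eta).
\]
By telescoping, their expectations differ by at most $C/K$. They are integer valued and bounded by $C(1+u)$. On each voltage interval they have at most $CH$ jumps in $\eta$. Their level sets are thus unions of at most $CKH$ products of an $\eta$-interval and one of the voltage intervals.

This class of sets has Vapnik--Chervonenkis dimension at most $CKH$, and it does not depend on $c$, $t$ or $u$. Let $\Xi$ be the largest difference between empirical and true probability over the class. The standard bounds \cite[Chapters 2--4]{dl} are
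\[
\E\,\Xi\le C\sqrt{KH/N},\qquad\mathbb P(\Xi>\E\,\Xi+z)\le e^{-2Nz^2}.
\]
The sampling error of the increment is at most $C/K+C(1+u)\Xi$, so that of the integral in \eqref{incr} is at most $C/K+C\Xi$. The last term in \eqref{incr} obeys the law of large numbers. Choose $K$ large and then $a$ small.
\end{proof}

For the first claim of Theorem \ref{thm1}(i), take a sample as in Lemma \ref{sample} with $H/a\le N\le CH$, and keep the neurons in $B'$. Their variables $x$ depend continuously on the input. Let $\bar\cN$ be their total spike count divided by $N$, and add one variable obeying $\tau_s\dot y=\bar\cN-y$, $y(0)=0$. It is also continuous in the input, and the filtered rate is $(\bar\cN-y)/\tau_s$. This gives a model of dimension at most $N+1$.

For Theorem \ref{thm2}(ii), apply Lemma \ref{sample} with $\eps=\eps_0/2$, and decrease $\delta$ to $\delta_0$ if necessary. A model that predicts $s_N$ within $\eps_0/2$ on $[0,aN]$ then predicts $s$ within $\eps_0$. By Theorem \ref{thm1}(ii), its dimension is at least $\kappa aN$ for large $N$.

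\subsection*{\textbf{Neurons of Riccati Type}}

It remains to construct models of bounded dimension in the exceptional cases. The construction follows \cite{oa,mpr,mms}, and its use for general $g$ is in the spirit of \cite{klinshov,gast}. We include it to obtain a bound that is uniform in time. Choose $B'$ and $\delta_0$ by \eqref{trunc}, and a compact interval $B''\subset(\delta_0,\infty)$ containing $B'$ in its interior.

Define an angle by $v-v_0=-\cot(\psi/2)$ in case \eqref{ric1}, where we set $q=1$, and by $\psi=2\pi q(v-v_{reset})/L$ in case \eqref{ric2}. In both cases
\[
\frac{d\psi}{dt}=\mathrm{Re}\,P(e^{i\psi})+(\eta+c)\,\mathrm{Re}\,P_1(e^{i\psi}),
\]
where $P$ and $P_1$ are affine and $\mathrm{Re}\,P_1\ge0$ on the unit circle. The firing rate is $1/q$ times the flux through $\psi=0$, since in case \eqref{ric2} the voltage density remains $L/q$-periodic.

The variable $e^{i\psi}$ obeys a Riccati equation whose coefficients are affine in $\eta+c$. For real $\eta$ its flow consists of M\"obius maps of the unit disc, which carry Poisson kernels to Poisson kernels. The asynchronous density is the Poisson kernel at the simple equilibrium $z_0(\eta)$ in the open disc. The density at time $t$ is thus the Poisson kernel at the solution $z(t)$ starting from $z_0$. Averaging the identity $\lfloor\psi/2\pi\rfloor=\psi/2\pi-\frac12-\frac1\pi\arg(1-e^{i\psi})$ gives the rate of the neurons with bias $\eta$:
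\begin{equation}\label{ricrate}
\nu_\eta=\frac1{2\pi q}\mathrm{Re}\big[P(z)+(\eta+c)P_1(z)\big]-\frac1{\pi q}\frac d{dt}\arg(1-z).
\end{equation}

Continue $z_0$ analytically to a thin rectangle $B''+i[0,b_0]$ on which $|z_0|<1$. For $\mathrm{Im}\,\eta\ge0$, the continued Riccati equation gives $\frac d{dt}\log|z|=-\mathrm{Im}\,\eta\;\mathrm{Re}\,P_1\le0$ on the unit circle. The closed disc is therefore invariant, and $|z(t)|<1$ by the open mapping theorem. Let $s_\eta(t)$ be the result of applying the filter in \eqref{output} to \eqref{ricrate}. It is harmonic in $\eta$ and continuous up to the real axis. Since $|\arg(1-z)|\le\pi/2$, integration by parts bounds it uniformly in $t$, $\eta$ and the input.

Approximate $g\mathbf 1_{B'}$ in $L^1$ by a smooth $g_1$ supported inside $B''$, and put $V(b)=\int g_1(\eta)s_{\eta+ib}(t)\,d\eta$. Both $V$ and $V''=-\int g_1''s_{\eta+ib}\,d\eta$ are uniformly bounded. Hence $|V(b)-V(0)|\le Cb$. Fix $b$ small. The gradient estimate for bounded harmonic functions lets us replace $V(b)$ by a finite Riemann sum, with a small error that is uniform in $t$ and the input. This sum is computed by finitely many complex Riccati equations and one filter. Subtracting the known term $(1-e^{-t/\tau_s})\int_{B'}g\,\Omega\,d\eta$ gives a model with error at most $\eps$ for all time. This completes Theorem \ref{thm1}(i). Theorem \ref{thm2}(i) follows by combining this model with Lemma \ref{sample}, each with tolerance $\eps/2$. \qed

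\section*{\textbf{Discussion}}

Heterogeneity is what allows a population of QIF neurons to be described by two variables. For neurons that are not of Riccati type it has the opposite effect. Identical neurons in the excitation driven regime keep their cyclic order, so $O(1/\eps)$ of them, placed at the quantiles of the initial density, give the filtered rate within $\eps$ for all time. Once the bias has a density, the population stores a number of recoverable coordinates proportional to the elapsed time.

Theorem \ref{thm1} therefore limits any heterogeneous extension of the transport mean field system of \cite{nc}. For LIF neurons, no choice of density gives a system of fixed dimension that is accurate to $\eps_0$ for all time. Small bounds on the input and on its rate of change postpone the failure but do not reduce $\eps_0$. The same conclusion applies to the QIF neuron as soon as its reset or threshold is finite. This is consistent with the exactly reducible finite-voltage neuron of \cite{cestnik}, in which the bias acts differently in two phases of the cycle, so that the dynamics are not of the form \eqref{model}.

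The results have several limitations. They concern the worst admissible input, and low-dimensional models may still perform well on typical stimuli. The constant $\eps_0$ comes from a compactness argument and may be small. The current is prescribed, so the lower bound applies to any mean field theory whose range of validity includes zero recurrent coupling, but we have not excluded models fitted to a single closed loop with nonzero coupling. Finally, independent noise erases the stored trains. We expect the horizon $H$ to be replaced in that case by the phase coherence time of a neuron, but we have not proved this.

\section*{\textbf{Materials and Methods}}

\subsection*{\textbf{Proof of Lemma \ref{harm}}}

Suppose that, for some $\eta$, at most one $Z_m$ with $m>0$ is nonzero. Then $Z=a+b\cos(\lambda(x-x_0))$, where $\lambda$ is a positive multiple of $\omega$, $a>0$ and $a\ge b\ge0$. Put $U=F+\eta=1/Z$. Since $dv/dx=1/Z$, the function $U$ is smooth in $v$, and
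\[
\frac{dU}{dv}=-\frac{Z'}Z,\qquad\frac{d^2U}{dv^2}=-Z''+\frac{Z'^2}{Z}=\lambda^2\big(a-(a^2-b^2)U\big).
\]
If $a>b$, then $L=\int_0^Tdx/Z$ is finite and $U$ is a constant plus a sinusoid. The pair $(U,dU/dv)$ takes the same value at reset and at threshold. So either $U$ is constant or $L$ is a whole number of periods, which is \eqref{ric2}. If $a=b$, then $U$ is quadratic and $Z$ has a zero. As $Z>0$ on $(0,T)$, this zero lies at the reset. Thus $U\to\infty$ at both ends, which is \eqref{ric1}. This proves the first claim.

The least period of the nonconstant function $Z$ is $T/q$ for some integer $q$. Suppose $T/q'$ is a period, with $q'\ge2$. Then $v(x+T/q')-v(x)=\int_x^{x+T/q'}dx/Z$ is finite and constant for $0<x<T-T/q'$. It follows that $L$ is finite and that $F$ has period $L/q'$ between reset and threshold. The converse is immediate. This condition does not involve $\eta$, so $q$ is independent of $\eta$. Hence $T_*=T/q$ is strictly decreasing. \qed

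\subsection*{\textbf{Proof of Lemma \ref{train}}}

For a block $J$ define
\begin{align*}
\bX_J(\theta)&=\sum_{p\in J}\sigma_pX(\theta-\omega t_p)=\sum_mX_me^{im(\theta-\omega t_0)}S_J(mh\omega),\\
\bY_J(\theta)&=\sum_{p\in J}\sigma_p^2Y(\theta-\omega t_p)+\sum_{\substack{p,p'\in J\\p<p'}}\sigma_p\sigma_{p'}X(\theta-\omega t_p)X'(\theta-\omega t_{p'}).
\end{align*}
We take $\bY=\bY_J$ for the block of level $0$. If $J$ has halves $J_1$ and $J_2$, in this order, then
\begin{equation}\label{chen}
\bX_J=\bX_{J_1}+\bX_{J_2},\qquad\bY_J=\bY_{J_1}+\bY_{J_2}+\bX_{J_1}\bX_{J_2}' .
\end{equation}
Flatness and the rapid decay of $X_m$ give $\|\bX_J\|_{C^2}\le Cr_l$ for a block of level $l$.

\emph{Step 1: the second order term.} Put $\beta_J(\eta)=\|\bY_J\|_{C^1}$. We claim that, at level $l$,
\begin{equation}\label{area}
\|\beta_J\|_{L^2(B)}\le Cr_l^2 .
\end{equation}
The first sum in $\bY_J$ is bounded using $\sum_{p\in J}\sigma_p^2\le r_l^2$, which follows from Parseval's identity. The second sum equals
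\[
\sum_{m,m'\ne0}im'X_mX_{m'}e^{i(m+m')(\theta-\omega t_0)}A_{mm'}(h\omega),\qquad A_{mm'}(\lambda)=\sum_{\substack{p,p'\in J\\p<p'}}\sigma_p\sigma_{p'}e^{-i\lambda(mp+m'p')}.
\]
Since $\omega'$ is bounded below on $B$, it suffices to show that the normalized $L^2$ norm of $A_{mm'}$ over a period is at most $C(|m|+|m'|)^{1/2}r_l^2$.

If $m+m'=0$, then $A_{mm'}$ consists of the frequencies of one sign in $|S_J(m\lambda)|^2$, so its norm is at most $r_l^2$. If $m+m'\ne0$, group each pair $p<p'$ by the smallest block $K$ containing it:
\[
A_{mm'}(\lambda)=\sum_{K\subset J,\ |K|\ge2}S_{K_1}(m\lambda)\,S_{K_2}(m'\lambda).
\]
For $K=\{a|K|+1,\dots,(a+1)|K|\}$, the numbers $mp+m'p'$ lie within $(|m|+|m'|)|K|$ of $(m+m')a|K|$. A given frequency therefore occurs for at most $2(|m|+|m'|)+1$ blocks of one level. By Parseval's identity and the Cauchy--Schwarz inequality, the $2^{l'-l}$ blocks of level $l'$ contribute a norm of at most
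\[
C(|m|+|m'|)^{1/2}\,2^{(l'-l)/2}r_{l'}^2=C(|m|+|m'|)^{1/2}\,r_l^2\,2^{-3(l'-l)/10}.
\]
Summing over $l'\ge l$ proves \eqref{area}. Now set
\[
\beta_l=\Big(\sum_{J\text{ of level }l}\beta_J^2\Big)^{1/2},\qquad\beta=\sum_l2^{l/10}\beta_l .
\]
By \eqref{area}, $\|\beta_l\|_{L^2(B)}\le Cr^22^{-3l/10}$, so $\|\beta\|_{L^2(B)}\le Cr^2$. Both $\bY$ and $\beta$ are even in $\sigma$, and $\|\bY\|_{C^1}\le\beta$.

\emph{Step 2: the remainder.} Fix $\eta$ and an initial lag. Let $\theta_J$ be the lag just before block $J$, and write the change of lag across $J$ as
\[
\Delta_J=\bX_J(\theta_J)+\bY_J(\theta_J)+R_J .
\]
For a single pulse, Lemma \ref{pulse} gives $|R_{\{p\}}|\le C|\sigma_p|^3$. Suppose the halves of $J$ have level $l$, and put $\theta=\theta_J$ and $\Delta=\Delta_{J_1}$. By \eqref{chen},
\[
\begin{split}
R_J=R_{J_1}+R_{J_2}&+\big[\bX_{J_2}(\theta+\Delta)-\bX_{J_2}(\theta)-\bX_{J_1}(\theta)\bX_{J_2}'(\theta)\big]\\
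&+\big[\bY_{J_2}(\theta+\Delta)-\bY_{J_2}(\theta)\big].
\end{split}
\]
Adding and subtracting $\bX_{J_2}(\theta+\bX_{J_1}(\theta))$ bounds the first bracket by $Cr_l(\beta_{J_1}+|R_{J_1}|)+Cr_l^3$. The second bracket is at most $\beta_{J_2}(Cr_l+\beta_{J_1}+|R_{J_1}|)$. Let $\mathcal R_l$ be the sum of $|R_J|$ over the blocks of level $l$. Summing and using the Cauchy--Schwarz inequality, we get
\[
\mathcal R_{l-1}\le(1+Cr_l+\beta_l)\,\mathcal R_l+C\big(2^lr_l^3+2^{l/2}r_l\beta_l+\beta_l^2\big).
\]
Here $2^lr_l^3=r^32^{-l/5}$ and $2^{l/2}r_l=r2^{l/10}$. At the finest level $\mathcal R_l\le Cr^3$, and the product of the factors $1+Cr_l+\beta_l$ is at most $Ce^\beta$. Iterating gives $|R|=\mathcal R_0\le Ce^\beta(r^3+r\beta+\beta^2)$. \qed

\end{document}
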